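# Optimal dimension dependence for global optimization of randomly tilted smooth functions on the ball

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the global minimization of $f(x)-\langle v,x\rangle$ over the Euclidean unit ball in dimension $d\ge4$. Here $f:\mathbb R^d\to\mathbb R$ is any function with $L$-Lipschitz gradient, and $v$ is uniformly distributed in the ball of radius $\sigma$. Methods may be randomized, may evaluate anywhere in $\mathbb R^d$, and must reach error $\varepsilon$ with probability $2/3$. Put $\Gamma=(2L+\sigma)/(2\sqrt{2L\sigma})$ for $\sigma<2L$, and $\Gamma=1$ otherwise. We give a method that uses $\Gamma^d\,\mathrm{poly}(d,\ln(L/\varepsilon))$ function values, and a variant for unknown $L$ and $\sigma$. For small $\varepsilon$, every method needs at least $\Gamma^{d-1}/(40d)-1$ oracle calls, even if it knows $v$ and receives gradients. This gives the exact base of the curse of dimension as $\varepsilon\to0$. For fixed $L$ and $\sigma$, the problem is polynomially tractable if and only if $\sigma\ge2L$.

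## 1 Introduction

Let $B$ be the closed Euclidean unit ball of $\mathbb R^d$, where $d\ge4$. For
$$f_v(x)=f(x)-\langle v,x\rangle$$
we want a point of $B$ whose value is close to $m(v):=\min_Bf_v$. We make two assumptions.

1. The function $f$ belongs to the class $F_L^d$ of differentiable functions on $\mathbb R^d$ with $|\nabla f(x)-\nabla f(y)|\le L|x-y|$.
2. The tilt $v$ is drawn uniformly from $\sigma B$ after $f$ has been fixed.

This is smoothed analysis in the sense of Spielman and Teng (2004). Nothing is assumed about the minimizers or the level sets of $f$.

The error of $x\in B$ is $f_v(x)-m(v)$. Let $n(\varepsilon,d)$ be the least $n$ for which some randomized method, using at most $n$ values of $f_v$, has error at most $\varepsilon$ with probability at least $2/3$ for every $f\in F_L^d$. The probability refers to both $v$ and the method. Define
$$\Gamma:=\frac{2L+\sigma}{2\sqrt{2L\sigma}}\quad\text{if }\sigma<2L,\qquad \Gamma:=1\quad\text{if }\sigma\ge2L .$$
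In the first case, $\Gamma$ is the ratio of the arithmetic to the geometric mean of $2L$ and $\sigma$. Throughout, $C$ denotes absolute constants.

In Section 2 we construct an algorithm which shows that
$$n(\varepsilon,d)\le C\,\bigl(d+\ln(L/\varepsilon)\bigr)^{20}\,\Gamma^d\qquad(0<\varepsilon\le L).\tag{1}$$
A second algorithm achieves the same factor $\Gamma^d$ without knowing $L$, $\sigma$ or $\varepsilon$.

In Section 3 we prove, for $\sigma<2L$ and $0<\varepsilon<\varepsilon_0:=\sigma(2L-\sigma)/(16L)$, that
$$n(\varepsilon,d)+1\ge\frac1{14d}\Bigl[\bigl(1-\sqrt{\varepsilon/\varepsilon_0}\bigr)\Gamma\Bigr]^{d-1}.\tag{2}$$
For $\varepsilon\le\varepsilon_0/d^2$, the two bounds differ only by one factor $\Gamma$ and a polynomial in $d$ and $\ln(L/\varepsilon)$. We deduce the tractability threshold $\sigma=2L$ and the width of the transition. Section 4 lists some values of $\Gamma$.

### 1.1 Earlier complexity results

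In the worst case, minimization on $F_L^d$ needs at least $(L/(C\varepsilon))^{d/2}$ oracle calls for small $\varepsilon$, also for randomized methods. See Nemirovski and Yudin (1983) and Novak (1988) for bounds of this type.

Faster rates are known when the level sets $A(f,\delta)=\{f\le\min f+\delta\}$ are small. Our starting point is Horn (2006). He considers Lipschitz functions on the cube with
$$\operatorname{vol}A(f,\delta)\le D\delta^{d/2}\quad\text{for small }\delta,\tag{3}$$
and obtains the optimal order in $\varepsilon$, also for an unknown Lipschitz constant. Even for a known constant, his upper and lower cost bounds differ by a factor of about $3^{d+1}$. Related conditions are used by Munos (2011), Bartlett, Gabillon and Valko (2019), Wang, Balakrishnan and Singh (2019), and Bachoc, Cesari and Gerchinovitz (2021). These papers focus on the dependence on $\varepsilon$ and do not determine the exponential factor in $d$.

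Almost every tilt makes the minimizer of a convex function nondegenerate; see Drusvyatskiy and Lewis (2011). Polyak (2001) showed that minimization on the unit ball is essentially a convex problem once the gradient at the centre exceeds $2L$. This explains the easy range $\sigma>2L$. For random quadratic functions on the sphere, Fyodorov and Le Doussal (2014) describe how a growing tilt removes critical points. We know of no earlier result that determines the exponential rate below the threshold.

**Remark 1.** Condition (3) holds in the mean for the tilts of every continuous $f$ on $B$:
$$\mathbb E\operatorname{vol}A(f_v,\delta)\le\operatorname{vol}(B)\,(2\delta/\sigma)^{d/2}.$$
To see this, let $\sigma=1$. If $x\in A(f_v,\delta)$ and $x'\in A(f_{v'},\delta)$, then $\langle v-v',x-x'\rangle\ge-2\delta$. For a fixed sum $x+v\in2B$, the possible $x$ therefore form a set of diameter at most $\sqrt{2\delta}$. The isodiametric inequality says that a set of diameter $2\rho$ has volume at most $\rho^d\operatorname{vol}(B)$ (Evans and Gariepy 1992, Section 2.2). Integrating over $x+v$ gives the claim. The function $\sigma|x|^2/2$ shows that the constant is sharp.

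The coordinate $x+v$ goes back to Minty (1962). Carlier, Pegon and Tamanini (2023) use it to obtain estimates of order $\delta^{d/2}$ for duality gaps in optimal transport. The isodiametric step avoids any exponential loss, and Lemma 2 refines it to the form we need.

## 2 Optimization algorithms

A method evaluates $f_v$ at adaptively chosen points of $\mathbb R^d$ and returns a point of $B$. It may use random numbers that are independent of $v$. All its maps are Borel measurable, and arithmetic is exact.

Our algorithm performs a random walk over test points at many scales. A convex subproblem decides whether a test point can be near a global minimizer. We first bound the measure of the points that pass such a test, and then show that this measure controls the cost.

Put $q(t)=t(2-t)$ for $0\le t\le1$ and $q(t)=1$ for $t\ge1$. Thus $q(1-\cos\theta)=\sin^2\theta$ for $0\le\theta\le\pi/2$. Put $\kappa(s)=(1+s)^2/(4s)$ for $0<s\le1$ and $\kappa(s)=1$ for $s\ge1$. Then $\Gamma^2=\kappa(\sigma/(2L))$. The function $q$ is nondecreasing, $\kappa$ is nonincreasing, and
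$$q(ct)\le c\,q(t),\qquad\kappa(s/c)\le c\,\kappa(s)\qquad(c\ge1).\tag{4}$$

**Lemma 2.** *Let $\sigma,\nu,a>0$ and $\delta=a+\frac{\nu}{2\sigma}q(a)$. Let $E\subset\sigma B\times B$ be compact. If $a<1$, assume that*
$$\langle v-v',\,v-v'+\nu(u-u')\rangle\ge-\nu^2q(a)\qquad\text{for all }(v,u),(v',u')\in E.\tag{5}$$
*Let $v$ be uniform on $\sigma B$ and let $u$ be independent of $v$.*

*(a) If $u$ is uniform on $B$, then $\mathbb P((v,u)\in E)\le\sqrt2\,d\,q(\delta)^{d/2}$.*

*(b) If $u$ is uniform on $S^{d-1}$, then $\mathbb P((v,u)\in E)\le8d^2q(\delta)^{(d-1)/2}$.*

**Proof.** Both claims are trivial for $\delta\ge1$, so let $\delta<1$. Dividing $v$ and $\nu$ by $\sigma$, we may assume $\sigma=1$. Put
$$y=1-a,\quad b=y+2/\nu,\quad\rho^2=(1+\nu y)(1-y^2),\quad H=(b+y)(1+by).$$
We use the coordinates $z=u+bv$ and $w=u-yv$. They multiply volumes by $(b+y)^d$. On $E$ we have
$$|z-z'|^2-|w-w'|^2=\frac{2(b+y)}{\nu}\langle v-v',v-v'+\nu(u-u')\rangle\ge-4\rho^2,\tag{6}$$
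and on $B\times B$ we have
$$y|z|^2+b|w|^2=(b+y)(|u|^2+by|v|^2)\le H.\tag{7}$$

(a) By (6), the slice of $E$ at a fixed $z$ has diameter at most $2\rho$. By (7), it lies in a ball of radius $r(z)=((H-y|z|^2)_+/b)^{1/2}$. Write $Z(r)=((H-br^2)/y)^{1/2}$. The isodiametric inequality bounds the volume of $E$ in the new coordinates by
$$\operatorname{vol}(B)\int\min\{\rho,r(z)\}^d\,dz=\operatorname{vol}(B)^2\int_0^\rho d\,r^{d-1}Z(r)^d\,dr.\tag{8}$$

To evaluate this, take unit vectors $u_0,v_0$ with $\langle u_0,v_0\rangle=1-\delta=y-\frac\nu2(1-y^2)$. Their coordinates satisfy $|w_0|=\rho$ and $\langle z_0,w_0\rangle=0$. Equality holds for them in (7), so $b\rho^2\le H$ and $|z_0|=Z(\rho)$. Comparing the areas of the parallelograms spanned by $z_0,w_0$ and by $u_0,v_0$ gives
$$\rho Z(\rho)=(b+y)\sqrt{q(\delta)}.$$
Moreover,
$$H-2b\rho^2=y|z_0|^2-b|w_0|^2=\langle z_0-w_0,\,yz_0+bw_0\rangle=(b+y)^2(1-\delta)>0 .$$
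Hence $rZ(r)$ increases on $[0,\rho]$, and $Z(r)\le\sqrt2Z(\rho)$ there. The last integral in (8) is thus at most $\sqrt2\,d\,(\rho Z(\rho))^d$. This proves (a).

(b) Let $h=\rho/(2d)$, which is less than 1, and put
$$E'=\{(v,su):(v,u)\in E,\ |u|=1,\ 1-h\le s\le1\}.$$
The fraction of $B\times B$ occupied by $E'$ is at least $h$ times the probability in (b). Passing from $u$ to $su$ changes each of $z$ and $w$ by at most $h$. By (6), the slices of $E'$ have diameter at most $2\rho+4h=2\rho(1+1/d)$. This enlarges the bound (8) by a factor of at most $e$. Finally, $\rho=|u_0-yv_0|\ge\sqrt{q(\delta)}$, and $2\sqrt2\,e<8$. ∎

The next inequality is where $\Gamma$ arises.

**Lemma 3.** *Let $0<t\le1$ and $\nu\ge0$, and suppose that $a:=t-\frac\nu2q(t)\ge0$. Then*
$$q\Bigl(a+\frac{\nu}{2\sigma}q(a)\Bigr)\le\kappa(\sigma)\,q(t).$$

**Proof.** By monotonicity we may assume $\sigma\le1$. Write $\kappa=\kappa(\sigma)$ and $\delta=a+\frac\nu{2\sigma}q(a)$. We may also assume $\kappa q(t)<1$, so that $t<1$.

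Put $p=\nu(1-t/2)$ and $c=(1-\sigma)/2$. Then $a=t(1-p)$, $0\le p\le1$, and $c^2=\sigma(\kappa-1)$. We compute
$$\frac{\sigma\delta}{t}=(1-p)\Bigl(\sigma+p+\frac{tp^2}{2-t}\Bigr)\le\sigma\kappa-(p-c)^2+\frac{tp^2}{2-t}\le\sigma\kappa+\frac{tc^2}{2(1-t)},$$
where the last step maximizes over $p\in\mathbb R$. Consequently,
$$1-\delta\ge(1-t)-\frac{(\kappa-1)q(t)}{2(1-t)}\ge\sqrt{(1-t)^2-(\kappa-1)q(t)}=\sqrt{1-\kappa q(t)}.$$
This gives $q(\delta)\le\kappa q(t)$. ∎

We now describe the walk. It is a form of simulated tempering (Marinari and Parisi 1992). Its analysis uses the classical relation between hitting times and electrical resistance (Chandra et al. 1996).

Let $k\in\{d-1,d\}$, and let $\mu$ be the uniform distribution on $S^k$. Put
$$\theta_j=\frac\pi2\Bigl(1-\frac1{100d^2}\Bigr)^j,\qquad t_j=1-\cos\theta_j,\qquad\omega_j=q(t_j)^{-k/2}.$$
Let $Q_j(u,\cdot)$ be the uniform distribution on the points at angle $\theta_j/(10d)$ from $u$. Suppose that each pair $(u,j)\in S^k\times\{0,\dots,J\}$ carries, measurably, one of the marks *go*, *stop* or *reject*. All pairs of level $j=0$ are marked *go*. Let $Y_j$ be the set of $u$ for which $(u,j)$ is marked *go*.

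> Start at level $j=0$ and repeat the following step.
> 1. If $j=0$, draw a new $u$ from $\mu$.
> 2. With probability $1/2$, propose $(u',j+1)$ with $u'\sim Q_j(u,\cdot)$. If $j\ge1$, then with probability $\omega_{j-1}/(2\omega_j)$ propose instead $(u',j-1)$ with $u'\sim Q_{j-1}(u,\cdot)$. Otherwise propose nothing.
> 3. If the proposal is marked *go*, move to it. If it is marked *stop*, halt.
>
> **Fig. 1.** The walk on $S^k$.

**Lemma 4.** *Suppose that $Y_J=\emptyset$, and that there is $u^*\in S^k$ such that no pair $(u,j)$ with $\langle u,u^*\rangle\ge1-t_j$ is rejected. Then the number $T$ of steps until the walk halts satisfies*
$$\mathbb E\,T\le Cd^3J\Bigl(1+\sum_{j=1}^{J-1}\omega_j\,\mu(Y_j)\Bigr).$$

**Proof.** Merge level 0 into a single state $o$. Let $X$ consist of $o$ and the pairs $(u,j)$ with $j\ge1$ and $u\in Y_j$. Give $o$ the mass 2, and give level $j$ the measure $2\omega_j\mu$. Denote the total mass by $|X|$.

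The measures $\Lambda_j=\mu(du)Q_j(u,du')$ are symmetric. Hence the transition operator $P$ of the walk, killed when it halts, is self-adjoint on $L^2(X)$. For bounded $G$,
$$\mathcal E(G):=\langle G,(I-P)G\rangle=\sum_{j=0}^{J-1}\omega_j\int\bigl(G_j(u)-G_{j+1}(u')\bigr)^2d\Lambda_j .$$
Here $G_0\equiv G(o)$. For $j\ge1$ we put $G_j(u)=G(u,j)$ on pairs marked *go* and $G_j(u)=0$ on pairs marked *stop*. The integral runs over those $(u,u')$ for which neither pair is rejected. We claim that
$$G(o)^2\le Cd^3J\,\mathcal E(G).\tag{9}$$

Let $I_j=[\theta_{j+1},\theta_j]$ and $\alpha=\theta_j/(10d)$. Under $\Lambda_j$, let $\theta,\theta'$ be the angles of $u,u'$ with $u^*$. The density of $\theta$ is at least $\frac12\sin^{k-1}\theta$, and so at least $\frac14\sin^{k-1}\theta_j$ on $I_j$. Given $\theta$,
$$\cos\theta'=\cos\theta\cos\alpha+\chi\sin\theta\sin\alpha,$$
where $\chi$ is a coordinate of a uniform point of $S^{k-1}$. Its density is $c_k(1-\chi^2)^{(k-3)/2}$ with $c_k\ge1/2$.

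For $(\theta,\theta')\in I_j\times I_{j+1}$ we have $0\le\theta-\theta'\le\theta_j/(50d^2)$, and hence
$$0\le\chi\le\frac{\theta-\theta'}{\sin\alpha}+\cot\theta\,\tan\frac\alpha2\le\frac1d .$$
The density of $\chi$ is at least $1/4$ in this range, and $\sin\theta'\ge\frac12\sin\theta$. So the conditional density of $\theta'$ is at least $1/(8\alpha)$. The joint density $\varphi_j$ of $(\theta,\theta')$ therefore satisfies
$$|I_j|\,|I_{j+1}|\,\varphi_j\ge\frac{\sin^k\theta_j}{Cd^3}=\frac1{Cd^3\omega_j}\qquad\text{on }I_j\times I_{j+1}.$$

Let $\Lambda_j'$ have the density $(|I_j||I_{j+1}|\varphi_j)^{-1}\mathbf 1_{I_j\times I_{j+1}}$ with respect to $\Lambda_j$. It is a probability measure with $\Lambda_j'\le Cd^3\omega_j\Lambda_j$, and it charges no rejected pair. Its marginals are invariant under rotations fixing $u^*$, and their angles are uniform on $I_j$ and $I_{j+1}$. So the second marginal of $\Lambda'_j$ is the first marginal of $\Lambda'_{j+1}$. Since $Y_J=\emptyset$, telescoping gives
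$$G(o)=\sum_{j=0}^{J-1}\int\bigl(G_j(u)-G_{j+1}(u')\bigr)\,d\Lambda_j' .$$
The Cauchy–Schwarz inequality now yields (9).

For $0<s<1$, take $G=\frac12\sum_{i\ge0}s^iP^i\mathbf 1_o$. Then $G(o)=\langle G,(I-sP)G\rangle\ge s\,\mathcal E(G)$, so (9) gives $G(o)\le Cd^3J/s$. The strong Markov property gives $G\le G(o)$. By self-adjointness,
$$\sum_{i\ge0}s^i\,\mathbb P(T>i)=\langle G,1\rangle\le G(o)\,|X| .$$
Let $s\to1$. ∎

We turn to the tests. Until the end of the proof of Theorem 6, we multiply the objective, and with it $v$ and $\sigma$, by $(1-1/d)/(2L)$. We may thus work with
$$L=\tfrac12(1-1/d),\qquad\nu_0:=\tfrac12(1+1/d),\qquad\kappa:=\kappa(\sigma).$$
By (4), $\kappa^{d/2}\le2\Gamma^d$. The function
$$g_v(x)=f_v(x)+\tfrac{\nu_0}2(|x|^2-1)$$
is $1/d$-strongly convex and has a 1-Lipschitz gradient.

Let $G$ be any function with these two properties. Let $\bar x$ be its minimizer on $\varrho B$, where $1\le\varrho\le3d$. For $0<\zeta\le1$, we can use $Cd^2\ln(d/\zeta)$ values of $G$ to find $x\in\varrho B$ with
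$$|x-\bar x|\le\zeta,\qquad G(x)\le G(\bar x)+\zeta.\tag{10}$$
Indeed, $d+1$ values give the gradient up to any prescribed error $\gamma$. The exact projected gradient step with step size 1 is a contraction with factor $1-1/d$. After $i$ inexact steps from 0, the distance to $\bar x$ is at most $\varrho e^{-i/d}+d\gamma$. One further step from a point $x$ gives a value of at most $G(\bar x)+\frac12|x-\bar x|^2+2\varrho\gamma$.

We split the tilts into three sets.

- $V_0$: the minimizer of $g_v$ on $\mathbb R^d$ has norm at least 1.
- $V_1$: $v\notin V_0$, and $f_v$ attains the value $m(v)$ on $S^{d-1}$.
- $V_2$: all other $v$. Here $f_v$ attains $m(v)$ in the interior of $B$.

For $V_1$ we walk on $S^{d-1}$, and for $V_2$ we walk on $S^d$. A point $u$ of the sphere determines a point $\bar u\in B$, and we use a tolerance $\eta$, as follows:
$$\begin{aligned}k=d-1:&\quad\bar u=u,&\eta(\nu,t)&=\nu\bigl(t-\tfrac\nu2q(t)\bigr)_+,\\ k=d:&\quad\bar u=\frac{x}{1+|s|/d}\ \text{ for }u=(x,s)\in\mathbb R^d\times\mathbb R,&\eta(\nu,t)&=\nu t/2 .\end{aligned}$$

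For $k=d$, the map $u\mapsto\bar u$ is onto $B$ and has Lipschitz constant at most $\sqrt{1+d^{-2}}$. Also,
$$\text{the law of }\bar u\text{ under }\mu\text{ is at most }4d\text{ times the uniform law on }B.\tag{11}$$
To check (11), write $|x|=\sin\alpha$ with $0\le\alpha\le\pi/2$. Under $\mu$, the density of $\alpha$ is at most $d\sin^{d-1}\alpha$. With $r(\alpha)=\sin\alpha/(1+d^{-1}\cos\alpha)$, the uniform law on $B$ corresponds to the density
$$d\,r^{d-1}r'\ge(1+1/d)^{-d-1}\sin^{d-1}\alpha\ge\tfrac14\sin^{d-1}\alpha .$$

**Lemma 5.** *Let $0<\zeta\le1$ and $k\in\{d-1,d\}$. There is a deterministic procedure that uses at most $Cd^2\ln^2(d/\zeta)$ values of $f_v$ and assigns to each $u\in S^k$ a number $\nu\in[0,2]$ and a point $p\in B$. For $k=d-1$ we have $|p|=1$, and for $k=d$ we have $\nu=\nu_0$.*

*If $v\in V_1$ and $k=d-1$, or if $v\in V_2$ and $k=d$, then there is $u^*\in S^k$ such that*
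$$f_v(p)+\tfrac\nu2|p-\bar u|^2\le m(v)+\zeta+\eta(\nu,t)\qquad\text{whenever }\langle u,u^*\rangle\ge1-t\ge0.\tag{12}$$

**Proof.** Let $k=d$. We obtain $p$ by applying (10) to $f_v+\frac{\nu_0}2|\cdot-\bar u|^2$ on $B$. Let $x^*$ be an interior minimizer, and choose $u^*$ with image $x^*$. We have $\nabla f_v(x^*)=0$ and $L+\nu_0=1$. So the value at the point $Lx^*+\nu_0\bar u\in B$ is at most
$$m(v)+\tfrac{L\nu_0}2|\bar u-x^*|^2\le m(v)+L\nu_0(1+d^{-2})\,t\le m(v)+\nu_0t/2 .$$

Now let $k=d-1$ and $v\in V_1$. Put $G_\nu(x)=g_v(x)+\nu(1-\langle u,x\rangle)$. On the unit sphere, this equals $f_v(x)+\frac\nu2|x-u|^2$. The minimizer $x(\nu)$ of $G_\nu$ on $\mathbb R^d$ solves $\nabla g_v(x(\nu))=\nu u$. Hence
$$|\nu-\nu'|\le|x(\nu)-x(\nu')|\le d\,|\nu-\nu'|.$$
It follows that $|x(0)|<1<|x(2)|$, and that $|x(\nu)|\le3d$ on $[0,2]$.

Put $h=\zeta/8$. By (10), we can compute $\tilde x(\nu)$ within distance $h$ of $x(\nu)$. Bisect $[0,2]$ according to whether $|\tilde x(\nu)|\le1$, until the interval has length at most $h/d$. The left endpoint always has $|x(\nu)|\le1+h$, and the right endpoint has $|x(\nu)|\ge1-h$.

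Let $\nu$ be the final left endpoint, and put $p=\tilde x(\nu)/|\tilde x(\nu)|$. Then $\bigl||x(\nu)|-1\bigr|\le2h$ and $|p-x(\nu)|\le4h$. Thus $G_\nu(p)\le\min_{\mathbb R^d}G_\nu+\zeta$. For $v\notin V_1$ we perform the same steps, taking $p=u$ if $\tilde x(\nu)=0$.

Let $u^*\in S^{d-1}$ satisfy $f_v(u^*)=m(v)$. Then $\nabla g_v(u^*)$ is parallel to $u^*$. Write $u=(1-t')u^*+u_\perp$ with $u_\perp\perp u^*$, so that $t'\le t$ and $|u_\perp|^2=q(t')$. We get
$$\min_{\mathbb R^d}G_\nu\le G_\nu(u^*+\nu u_\perp)\le m(v)+\nu t'-\tfrac{\nu^2}2q(t').$$
The function $\nu t'-\frac{\nu^2}{2}q(t')$ is convex in $t'$ and vanishes at 0. On $[0,t]$ it is therefore at most $\eta(\nu,t)$. ∎

Figure 2 defines the algorithm $W(L,R,N)$ for $R,N\in\mathbb N$. It keeps the best point of $B$ that it has found.

> Normalize the objective. Find a first point by applying (10) to $g_v$ on $B$ with tolerance $2^{-R-1}$.
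>
> For each round $r=0,\dots,R-1$:
> 1. Let $U$ be the best value so far. Put $\Delta=2^{-r-2}$ and $\zeta=\Delta/d$. Let $J$ be minimal with $\theta_J^2\le\Delta$.
> 2. For each $\tau=U+(1-i)\zeta$ with $i=0,\dots,4d$, and each $k\in\{d-1,d\}$, run the walk on $S^k$ for at most $N$ steps.
> 3. To mark a proposal $(u,j)$ with $j\ge1$, compute $(\nu,p)$ by Lemma 5. Mark it *reject* if $f_v(p)+\frac\nu2|p-\bar u|^2>\tau+\eta(\nu,t_j)$. Otherwise mark it *stop* if $\eta(\nu,t_j)\le\Delta$, and *go* if not. Update the best point with $p$.
>
> Return the best point.
>
> **Fig. 2.** The algorithm $W(L,R,N)$.

**Theorem 6.** *Let $d\ge4$ and $f\in F_L^d$, and let $v$ be uniform on $\sigma B$.*

*(1) Error estimate. The error of $W(L,R,N)$, in the original scale, exceeds $3L\,2^{-R}$ with probability at most $Cd^{10}R^4\,\Gamma^d/N$.*

*(2) Cost estimate. On every input, the algorithm uses at most $Cd^3R(R+\ln d)^2N$ function values.*

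*In particular, for $0<\varepsilon\le L$ and $0<\beta<1$, error $\varepsilon$ is reached with probability at least $1-\beta$ using at most $C\beta^{-1}(d+\ln(L/\varepsilon))^{20}\,\Gamma^d$ values.*

**Proof.** The cost estimate follows from Lemma 5. The last statement follows by taking $R=\lceil\log_2(3L/\varepsilon)\rceil$ and $N=\lceil Cd^{10}R^4\Gamma^d/\beta\rceil$. For the error estimate, it suffices to reach the normalized error $2^{-R}$.

On $B$ we have $g_v\le f_v\le g_v+\nu_0(1-|x|)$. So the first point has error at most 1. If $v\in V_0$, the minimizer of $g_v$ on $B$ lies on the sphere. In that case (10) shows that the first point already has error at most $2^{-R}$.

Let $v\notin V_0$, and suppose that round $r$ starts with error at most $2^{-r}=4\Delta$. One of the thresholds then satisfies
$$m(v)+\zeta\le\tau\le m(v)+2\zeta.$$
Consider the walk with this $\tau$, with $k=d-1$ if $v\in V_1$ and $k=d$ if $v\in V_2$. It satisfies the hypotheses of Lemma 4, by (12) and because $\eta(\nu,t_J)\le2t_J\le\theta_J^2\le\Delta$. If it halts, it has found $p$ with $f_v(p)\le\tau+\Delta\le m(v)+2^{-r-1}$.

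Fix $j\ge1$ and write $t=t_j$. A pair $(u,j)$ marked *go* has $\eta(\nu,t)>\Delta=d\zeta$. Therefore
$$f_v(p)+\tfrac\nu2|p-\bar u|^2\le m(v)+(1+2/d)\,\eta(\nu,t).\tag{13}$$
We shall find sets $Y_j'(v)\supset Y_j$, independent of $\tau$ and of the earlier rounds, such that
$$\mathbb E\bigl[\mathbf 1_{v\notin V_0}\,\omega_j\,\mu(Y'_j(v))\bigr]\le Cd^3R\,\kappa^{d/2}.\tag{14}$$

*The case $v\in V_1$.* The function $\Theta(\xi)=\max_{|p|=1}(\langle\xi,p\rangle-f(p))$ is convex and 1-Lipschitz, and $m(v)=-\Theta(v)$.

For a pair marked *go* we have $\Delta<\nu\le2$. So $\lambda_i\le\nu<\lambda_{i+1}$ for one of at most $CdR$ numbers $\lambda_i=\Delta(1+1/d)^i$. For this $i$,
$$a_i:=t-\tfrac{\lambda_i}2q(t)\ge\eta(\nu,t)/\nu>0.$$
Put $a=(1+2/d)a_i$ and $\lambda=\lambda_{i+1}$. Inequality (13) gives $\Theta(v+\nu u)-\Theta(v)\ge\nu(1-a)$. By convexity, $(v,u)$ belongs to
$$E_i=\{(v,u)\in\sigma B\times S^{d-1}:\ \Theta(v+\lambda u)-\Theta(v)\ge\lambda(1-a)\}.$$

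For two points of $E_i$, add their inequalities and use the Lipschitz property crosswise:
$$2\lambda(1-a)\le|v-v'+\lambda u|+|v'-v+\lambda u'|.$$
If $a<1$, squaring gives
$$\lambda^2(1-a)^2\le\lambda^2+\langle v-v',v-v'+\lambda(u-u')\rangle.$$
This is (5) with $\lambda$ in place of $\nu$. By (4) and Lemma 3,
$$q\Bigl(a+\frac{\lambda}{2\sigma}q(a)\Bigr)\le e^{3/d}\,q\Bigl(a_i+\frac{\lambda_i}{2\sigma}q(a_i)\Bigr)\le e^{3/d}\kappa\,q(t).$$
Lemma 2(b) now gives $\omega_j\,\mathbb P(E_i)\le Cd^2\kappa^{(d-1)/2}$. Let $Y_j'(v)$ be the union of the sections at $v$ of the sets $E_i$ with $a_i>0$. This accounts for the part of (14) that comes from $V_1$.

*The case $v\in V_2$ and $t\le4/5$.* For $\xi\in\mathbb R^d$, put
$$\Phi(v,\xi)=\min_{p\in B}\Bigl(f_v(p)+\frac{\nu_0}2\Bigl|p-\frac{\xi-v}{\nu_0}\Bigr|^2\Bigr).$$
Then $\Phi(v,\xi)\ge m(v)$, and $\Phi(v,\xi)-|\xi-v|^2/(2\nu_0)$ depends only on $\xi$. By (13), $(v,\bar u)$ belongs to
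$$E=\{(v,x)\in\sigma B\times B:\ \Phi(v,v+\nu_0x)\le m(v)+(1+2/d)\nu_0t/2\}.$$
For two points of $E$, write $\xi=v+\nu_0x$ and $\xi'=v'+\nu_0x'$. Then
$$-\frac{\langle v-v',\xi-\xi'\rangle}{\nu_0}=\Phi(v,\xi)+\Phi(v',\xi')-\Phi(v,\xi')-\Phi(v',\xi)\le(1+2/d)\,\nu_0t .$$

Let $a'=t-\frac14q(t)=t/2+t^2/4$, so that $a'\le0.56$. We have
$$q(a')-t=t^2\bigl(\tfrac12-(\tfrac12+\tfrac t4)^2\bigr)\ge0 .$$
Put $a=(1+10/d)a'$. If $a<1$, then
$$q(a)-q(a')=\tfrac{10}d\,a'(2-a-a')\ge\tfrac2d\,q(a').$$
So $q(a)\ge(1+2/d)t$, and $E$ satisfies (5) with $\nu=\nu_0$.

By (4) and Lemma 3 with $\nu=1/2$, we have $q(a+\frac{\nu_0}{2\sigma}q(a))\le e^{11/d}\kappa q(t)$. Take $Y_j'(v)=\{u:(v,\bar u)\in E\}$. By Lemma 2(a) and (11), the contribution to (14) is at most $Cd^2\kappa^{d/2}$.

*The case $v\in V_2$ and $t>4/5$.* Take $Y'_j(v)=S^d$, and note that $\omega_j\le(25/24)^{d/2}$. If $\sigma\le2/3$, then $\kappa\ge25/24$, so $\omega_j\le\kappa^{d/2}$. Otherwise we use that every $v\in V_2$ equals $\nabla f(x^*)$ for some $x^*\in B$. Such a $v$ lies within distance $L\le1/2$ of $\nabla f(0)$. Thus $\mathbb P(V_2)\le(3/4)^d$, and $\omega_j\mathbb P(V_2)\le1$.

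This proves (14). Condition on $v$ and on the earlier rounds, apply Lemma 4 and Markov's inequality, and then average. Since $J\le Cd^2R$, the probability that $v\notin V_0$ and round $r$ is the first to miss its error bound is at most
$$Cd^3J\cdot Jd^3R\,\kappa^{d/2}/N\le Cd^{10}R^3\,\Gamma^d/N.$$
Summing over the $R$ rounds completes the proof. ∎

For unknown $L$ we adapt the diagonal scheme of Horn (2006). His trial constants grow by the factor 3, which here could cost a factor exponential in $d$. We use the factor $1+1/d$ instead.

Consider the runs $W((1+1/d)^i,R,2^l)$ with $i\in\mathbb Z$ and $R,l\in\mathbb N$. The *key* of a run is its cost bound from Theorem 6, multiplied by $((1+|i|)Rl)^2$. The algorithm $W_*$ executes all runs in order of increasing key and keeps the best point. It has no parameters.

**Theorem 7.** *Under the assumptions of Theorem 6, let $0<\varepsilon\le L$ and $0<\beta<1$. Put*
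$$\ell=d+|\ln L|+\ln(L/\varepsilon)+\ln(\Gamma/\beta).$$
*After $C\beta^{-1}\ell^{30}\,\Gamma^d$ function values, the best point of $W_*$ has error at most $\varepsilon$ with probability at least $1-\beta$.*

**Proof.** The series $\sum((1+|i|)Rl)^{-2}$ converges. So all runs with key at most $K$ together cost at most $CK$.

Choose $i$ with $L\le(1+1/d)^i<(1+1/d)L$. By (4), using this constant increases $\Gamma^d$ by a factor of at most $\sqrt e$. Choose $R$ and $N$ as in the proof of Theorem 6, and round $N$ up to a power $2^l$. Then $1+|i|\le C\ell^2$, $R\le C\ell$ and $l\le C\ell^2$. The key of this run is at most $C\beta^{-1}\ell^{30}\Gamma^d$. ∎

**Remark 8.** The algorithm $W(L,R,N)$ stores $O(d)$ real numbers. Per oracle call, it uses $O(d)$ arithmetic operations, elementary functions and random numbers. So its running time in the real number model is also $\Gamma^d$ times a polynomial.

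## 3 Optimality results

The lower bound averages over fooling functions, following Bakhvalov (1959). The function must be fixed before the tilt, so one hidden well does not suffice. We scatter enough wells that most tilts have one nearby. These wells may overlap, and we combine them through a convex envelope.

By scaling, let $2L=1$ and $0<\sigma<1$. Put $a=(1-\sigma)/2$ and $b=(1+\sigma)/2$. Then
$$a+b=1,\qquad a+\sigma=b,\qquad\Gamma^2=b^2/\sigma,\qquad\varepsilon_0=a\sigma/4 .$$
Let $f^0(x)=\sigma|x|^2/4$.

**Lemma 9.** *For $r>0$ and $c_1,\dots,c_K\in\mathbb R^d$, there is $f\in F^d_{1/2}$ with the following properties.*

*(a) $f(x)\le f^0(x)+\frac a2|x-c_i|^2-\frac{ab}2r^2$ for all $x$ and $i$.*

*(b) $f(p)=f^0(p)$ whenever $|p-c_i|\ge r$ for all $i$.*

**Proof.** Put $g_0=\frac b2|x|^2$ and $g_i=g_0+\frac a2|x-c_i|^2-\frac{ab}2r^2$. The convex conjugates of these quadratics are 1-strongly convex, and so is their maximum. The conjugate $g$ of this maximum is the convex envelope of $\min_{0\le i\le K}g_i$. As the conjugate of a 1-strongly convex function, it has a 1-Lipschitz gradient (Rockafellar and Wets 1998, Proposition 12.60). Hence $f=g-|x|^2/4$ belongs to $F_{1/2}^d$. Property (a) follows from $g\le g_i$.

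Let $h$ be the affine function tangent to $g_0$ at $p$. For $i\ge1$,
$$g_i(x)-h(x)=\tfrac b2|x-p|^2+\tfrac a2|x-c_i|^2-\tfrac{ab}2r^2\ge\tfrac{ab}2\bigl(|p-c_i|^2-r^2\bigr).$$
Under the hypothesis of (b), this gives $h\le g\le g_0$. Thus $g(p)=g_0(p)$. ∎

**Theorem 10.** *Let $d\ge4$, $0<\sigma<2L$ and $0<\varepsilon<\varepsilon_0$. Suppose that a randomized method with at most $n$ oracle calls has error at most $\varepsilon$ with probability at least $2/3$ for every $f\in F_L^d$. Then*
$$n+1\ge\frac1{14d}\Bigl[\bigl(1-\sqrt{\varepsilon/\varepsilon_0}\bigr)\Gamma\Bigr]^{d-1}.$$
*This remains true if the method knows $v$ and each call also returns the gradient.*

**Proof.** A cap of $S^{d-1}$ with angular radius $\theta\le\pi/2$ has normalized measure between $\sin^{d-1}\theta/(2d)$ and $\frac12\sin^{d-1}\theta$. Both bounds follow from
$$\int_0^\theta\sin^{d-2}\phi\,d\phi=\sin^{d-1}\theta\int_0^1\frac{y^{d-2}\,dy}{\sqrt{1-y^2\sin^2\theta}} .$$

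Define $\alpha>0$, $r$ and $K$ by
$$2\alpha^2=\sqrt{\varepsilon/\varepsilon_0},\qquad r=(1+\alpha^2)\alpha/\Gamma,\qquad K=\lceil6d\sin^{1-d}\alpha\rceil .$$
Draw $c_1,\dots,c_K$ uniformly from $S^{d-1}$, independently of each other, of $v$, and of the method. Let $f$ be the function from Lemma 9.

Run the method on $f_v^0$. Its knots and its output are at most $n+1$ points, and they are independent of the $c_i$. Consider three events.

(i) $|v|\ge\sigma/2$. This fails with probability $2^{-d}\le1/16$.

(ii) Some $c_i$ has angle at most $\alpha$ with $\hat v=v/|v|$. This fails with probability at most $e^{-3}$.

(iii) The knots and the output have distance greater than $r$ from every $c_i$.

If $c_i$ lies within distance $r$ of a point $p$, it lies within distance $r$ of a line through 0 and $p$. This has probability at most $r^{d-1}$. Also, $\sin\alpha\ge\alpha(1-\alpha^2/6)$ gives $\sin\alpha/r\ge(1-2\alpha^2)\Gamma$. So (iii) fails with probability at most
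$$(n+1)Kr^{d-1}\le7d(n+1)\bigl[(1-2\alpha^2)\Gamma\bigr]^{1-d}.\tag{15}$$

Suppose that all three events occur. By (iii), $f$ and $f^0$ agree near every knot and near the output. The method therefore returns the same point for $f_v$, and this point has the same value. By (i), that value is at least
$$m_0:=\min_Bf_v^0=\sigma/4-|v|.$$

On the unit sphere, $f^0_v(x)=m_0+\frac{|v|}2|x-\hat v|^2$. So Lemma 9(a) gives, for $|x|=1$,
$$f_v(x)-m_0\le\tfrac\sigma2|x-\hat v|^2+\tfrac a2|x-c_i|^2-\tfrac{ab}2r^2 .$$
Take $c_i$ from (ii). On the arc from $\hat v$ to $c_i$ there is a point $x$ with $|x-\hat v|\le a\alpha/b$ and $|x-c_i|\le\sigma\alpha/b$. Hence
$$m(v)-m_0\le\frac{a\sigma}{2b}\bigl(\alpha^2-\Gamma^2r^2\bigr)<-a\sigma\alpha^4=-\varepsilon .$$
Thus the method fails on $f_v$.

The success probability, averaged over the $c_i$, is at least $2/3$. So the right side of (15) is at least $2/3-1/16-e^{-3}>1/2$. ∎

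**Corollary 11.** *Fix $L>0$.*

*(a) For fixed $\sigma<2L$,*
$$\lim_{\varepsilon\to0}\ \liminf_{d\to\infty}\,n(\varepsilon,d)^{1/d}=\lim_{\varepsilon\to0}\ \limsup_{d\to\infty}\,n(\varepsilon,d)^{1/d}=\Gamma>1 .$$

*(b) For fixed $\sigma$, the complexity $n(\varepsilon,d)$ is bounded by a polynomial in $d$ and $1/\varepsilon$ if and only if $\sigma\ge2L$.*

*(c) Let $\sigma=\sigma_d$ depend on $d$. Then $n(\varepsilon,d)$ is bounded for $\varepsilon\le L$ by a polynomial in $d$ and $\ln(L/\varepsilon)$ if and only if*
$$(2L-\sigma_d)_+=O\bigl(\sqrt{(\ln d)/d}\bigr).$$

**Proof.** Parts (a) and (b) follow from (1) and (2).

For (c), put $s=\sigma_d/(2L)$. For $s<1$ we have $\Gamma^2=1+(1-s)^2/(4s)$. So the condition on $\sigma_d$ is equivalent to $\ln\Gamma=O((\ln d)/d)$, and it is sufficient by (1).

For necessity, only dimensions with $1-s\ge1/d$ matter. Take $\varepsilon=\varepsilon_0/d^2$. Then $\ln(L/\varepsilon)=O(\ln(d\Gamma))$, and (2) gives $n(\varepsilon,d)+1\ge\Gamma^{d-1}/(40d)$. A polynomial bound therefore implies $\Gamma^{d-1}\le(d\Gamma)^{O(1)}$. This gives $\ln\Gamma=O((\ln d)/d)$. ∎

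**Remark 12.** Corollary 11(a) also holds for Gaussian tilts with mean zero and covariance $(\sigma^2/d)I$. This law is a mixture of uniform laws on balls, with radius $\sigma\chi_{d+2}/\sqrt d$, and the radius tends to $\sigma$ in probability. The algorithm $W(L,R,N)$ does not use $\sigma$, so Theorem 6 applies to each component of the mixture. The proof of Theorem 10 uses the law of $v$ only through $\mathbb P(\sigma/2\le|v|\le\sigma)\ge15/16$. For large $d$, this holds with any slightly larger $\sigma$.

## 4 Some numerical values

| $\sigma/L$ | 0.1 | 0.5 | 1 | 1.5 | $\ge2$ |
|---|---|---|---|---|---|
| $\Gamma$ | 2.348 | 1.250 | 1.061 | 1.010 | 1 |
| $\Gamma^{100}$ | $1.2\cdot10^{37}$ | $4.9\cdot10^{9}$ | 361 | 2.8 | 1 |

For $\sigma=L$, the worst-case factor $(L/(C\varepsilon))^{d/2}$ is replaced by $(9/8)^{d/2}$ at every accuracy. The polynomial factor in (1) is large and has not been optimized, so we make no claim about practical performance.

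Three questions remain open: the exact base for a fixed $\varepsilon>0$, the base for methods that evaluate only inside $B$, and the base for other domains such as the cube.
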